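# Sensitivity of bang–bang control problems with nonunique multipliers: fractional expansions of the value and the birth of singular arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study perturbations of a smooth control problem, linear in the control, near a regular bang–bang trajectory satisfying the second order sufficient condition of Osmolovskii and Maurer. The multiplier need not be unique. We show that the local attainable set coincides with an explicit cone up to an error of order $3/2$. If all multipliers are normal, this gives a min–max formula for the directional derivative of the local value function. Under a directional second order condition, and if multiple switchings are excluded, we also compute the next term, of order $\varepsilon^{3/2}$. Under a further nondegeneracy assumption, this term is positive exactly when the linearized problem cannot be solved by needle variations, and then every optimal control has a singular arc of length of order $\sqrt\varepsilon$. Finally, we consider a vertex of the multiplier set with positive second variation, no multiple switching, and zeros of finite order at the switching points. For almost every direction exposing it, the first nonlinear term of the value has one of the exponents $3/2,\,5/3,\,7/4,\dots$, or is $O(\varepsilon^2)$.

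**Keywords:** bang–bang control, second order sufficient conditions, nonunique multipliers, sensitivity analysis, attainable set, singular arc.

## 1. Introduction

We consider control problems that are linear in the control, with a polyhedral control set and mixed endpoint constraints. Second order sufficient conditions for their bang–bang extremals are due to Osmolovskii (see Milyutin and Osmolovskii, 1998) and to Agrachev, Stefani and Zezza (2002). Osmolovskii and Maurer (2005) showed that both are expressed by the Hessian of the *induced problem*, whose variables are the initial state and the switching times. Their Condition $\mathcal B$ takes the maximum of this Hessian over the multipliers satisfying the minimum principle. Only one multiplier has to be regular; the others may be degenerate or singular.

A principal use of sufficient conditions is sensitivity analysis. For bang–bang controls it has been developed mainly in situations where the multiplier is unique; see Kim and Maurer (2003), Felgenhauer (2003), Felgenhauer, Poggiolini and Stefani (2009), Poggiolini (2016), and Osmolovskii and Veliov (2020). Uniqueness is typically lost when an arc shrinks to a point and leaves the induced problem with fewer variables than equality constraints. This is just where the switching structure has to change, and the induced problem does not tell how.

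The purpose of this paper is to develop the sensitivity theory under Condition $\mathcal B$ without assuming uniqueness. We first determine the attainable set and the derivative of the value. We then show that a regular switching can open into a singular arc, at a cost of fractional order which we compute. In that case no induced problem contains the perturbed solution, however many switchings are added.

The closest earlier results are the following. Our first order formula is the counterpart of one known in mathematical programming; see Gauvin and Janin (1988) and Bonnans and Shapiro (2000). Bonnans, Pfeiffer and Serea (2013) expanded the value of control problems with nonunique Pontryagin multipliers in integer powers, under a sufficient condition of Legendre type that is not suited to bang–bang switchings. Bang–singular–bang strata adjacent to bang–bang strata occur in the low-dimensional reachable sets of Krener and Schättler (1989). The Hamiltonian approach to sufficiency, recently extended by Agrachev and Motta (2026), works with one covector at a time. Our proofs use the transformation of Goh (1966) and the classical picture of extremals near a hyperbolic point (Kupka, 1987). To our knowledge, the fractional expansions below are new. We do not treat state constraints or multiple switchings of the reference control.

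Section 2 states the problem and recalls Condition $\mathcal B$. Section 3 contains the main results and an example. In Section 4 we derive an expansion of the endpoint map, and in Section 5 we prove the theorems.

## 2. Bang–bang control problems and their perturbations

### 2.1. The main problem

Put $p=(x(0),x(T))$. The *main problem* is to minimize $J(p)$ subject to

$$\dot x=f(x,u)=a(x)+B(x)u,\qquad u(t)\in U,\qquad 0\le t\le T, \tag{1}$$

$$F(p)\le0,\qquad K(p)=0. \tag{2}$$

Here $x\in\mathbb R^n$, the set $U$ is a compact convex polyhedron, all data are of class $C^\infty$, and controls are measurable. A *trajectory* is a pair $(x,u)$ satisfying (1).

Let $(\hat x,\hat u)$ satisfy (1), (2), where $\hat u$ is piecewise constant with switching set $\Theta=\{\hat\tau_1,\dots,\hat\tau_s\}\subset(0,T)$. We write $u^{k\pm}=\hat u(\hat\tau_k\pm0)$ and $[\hat u]^k=u^{k+}-u^{k-}$. At $0$ and $T$ both one-sided values of $\hat u$ mean the existing one. Inactive inequalities are omitted, so that $F(\hat p)=0$. Put

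$$\Phi(p)=\big(J(p)-J(\hat p),F(p),K(p)\big)\in\mathbb R^N,\qquad P=\mathbb R_+^{1+\dim F}\times\{0\}.$$

For a small fixed $r_0>0$ define the *local attainable set* and the *local value function* by

$$\mathcal A=\{\Phi(p)\mid (x,u)\text{ is a trajectory},\ \|x-\hat x\|_\infty\le r_0\}+P,\qquad V(q)=\min\{v\mid (v,q)\in\mathcal A\}.$$

Thus $V(q)$ is the optimal increment of the cost when the zeros in (2) are replaced by the components of $q$. By Filippov's theorem the minimum is attained whenever the constraints are consistent.

Other perturbations reduce to this form. A parameter in $a,B,J,F,K$ can be treated as a constant state with prescribed initial value. Explicit dependence on time and free end times are removed by the change of variable in Osmolovskii and Maurer (2005), Section 3.4.

### 2.2. Induced problem and multipliers

Let $\zeta=(x(0)-\hat x(0),\tau-\hat\tau)\in\mathbb R^{n+s}$ be small. Denote by $u_\zeta$ the control obtained from $\hat u$ by moving the switching points to $\tau_1,\dots,\tau_s$, and by $E(\zeta)$ the corresponding value of $\Phi(p)$. The map $E$ is smooth. We write $E'$ and $E''$ for its derivatives at $0$, and $L$ for the range of $E'$.

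Define matrix functions $\Psi$ and $S$ by

$$\dot\Psi=-\Psi f_x(\hat x,\hat u),\qquad \Psi(T)=\Phi_{x(T)}(\hat p),\qquad S(t)=\Psi(t)B(\hat x(t)).$$

Note that $S(\hat\tau_k)[\hat u]^k=-\partial E/\partial\tau_k\in L$. The cone of *needle variations* is the convex cone

$$\Pi_0=L+P+\operatorname{cone}\{S(t)(u-\hat u(t\pm0))\mid t\in[0,T],\ u\in U\}.$$

Let $\Pi$ be its closure and $M$ the cone of row vectors $\lambda$ that are nonnegative on $\Pi_0$. The nonzero elements of $M$ are exactly the multipliers of the minimum principle, with adjoint function $\psi=\lambda\Psi$ and switching function $\sigma=\lambda S$. By separation,

$$\Pi=\{\xi\mid\lambda\xi\ge0\ \text{ for all }\lambda\in M\}.$$

The critical cone and the quadratic form of the induced problem are

$$\mathcal K=\{z\mid E'z\in-P\},\qquad \Omega(\lambda,z)=\lambda E''[z,z].$$

By Theorem 4.4 of Osmolovskii and Maurer (2005), $\Omega$ coincides on $\mathcal K$ with Osmolovskii's form.

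We also need some quantities attached to a switching point. Put $f_k^\pm=f(\cdot,u^{k\pm})$, $Y_k=f_k^+-f_k^-$ and $Z_k=[f_k^+,f_k^-]$, where $[X,Y]=Y'X-X'Y$. Along any trajectory and any solution of its adjoint equation,

$$\frac d{dt}\,\Psi Y_k(x)=-\Psi Z_k(x)\qquad\text{as long as }u(t)\in[u^{k-},u^{k+}]. \tag{3}$$

Hence $g_k(t):=-\dot S(\hat\tau_k+t)[\hat u]^k$ is continuous and piecewise smooth near $0$, and

$$g_k(t)=b_k+A_k^\pm|t|+O(t^2)\qquad(\pm t\ge0)$$

with vectors $b_k,A_k^\pm\in\mathbb R^N$. Moreover,

$$\kappa_k:=A_k^-+A_k^+=\Psi(\hat\tau_k)\,[Y_k,Z_k](\hat x(\hat\tau_k)).$$

For $\lambda\in M$ put $\varphi_k(t)=\sigma(t)[\hat u]^k$. Then

$$D^k(\lambda):=\lambda b_k=-\dot\varphi_k(\hat\tau_k)\ge0,\qquad \lambda A_k^\pm=\mp\ddot\varphi_k(\hat\tau_k\pm0).$$

Since $\varphi_k\ge0$ just before $\hat\tau_k$ and $\varphi_k\le0$ just after it,

$$\lambda\in M,\quad D^k(\lambda)=0\quad\Longrightarrow\quad\lambda A_k^\pm\ge0. \tag{4}$$

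### 2.3. The sufficient condition

Throughout the paper we assume **Condition $\mathcal B$**, in the form given in Theorem 4.6 of Osmolovskii and Maurer (2005):

(a) for some $\lambda\in M$ we have $\operatorname{Arg\,min}_{u\in U}\sigma(t)u=[\hat u(t-0),\hat u(t+0)]$ for all $t$;

(b) for some $\lambda\in M$ we have $D^k(\lambda)>0$, $k=1,\dots,s$;

(c) $\max\{\Omega(\lambda,z)\mid\lambda\in M,\ |\lambda|=1\}>0$ for all $z\in\mathcal K\setminus\{0\}$.

The multipliers in (a) and (b) are understood to be nonzero. A suitable positive combination $\lambda^\circ\neq0$ of them has both properties.

**Definition 2.1.** The problem is *normal* if every nonzero $\lambda\in M$ has a positive first component. In this case $M_1$ denotes the compact convex set of multipliers of the form $\lambda=(1,\lambda')$.

**Definition 2.2.** A multiplier has *no multiple switching* if $\operatorname{Arg\,min}_{u\in U}\sigma(\hat\tau_k)u=[u^{k-},u^{k+}]$ for all $k$.

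For a scalar control every multiplier has the latter property.

## 3. Main results

### 3.1. The attainable set

Consider the cone, in general nonconvex,

$$\mathcal T=\{\tfrac12E''[z,z]\mid z\in\mathcal K\}+\Pi .$$

The first theorem does not require normality.

**Theorem 3.1.** *Let Condition $\mathcal B$ hold and let $r_0$ be sufficiently small. There is a constant $C$ such that, for all small $\xi\in\mathbb R^N$,*

$$\operatorname{dist}(\xi,\mathcal T)\le C|\xi|^{3/2}\ \text{ if }\xi\in\mathcal A,\qquad \operatorname{dist}(\xi,\mathcal A)\le C|\xi|^{3/2}\ \text{ if }\xi\in\mathcal T.$$

*Every trajectory with $\|x-\hat x\|_\infty\le r_0$ and $\xi\in\Phi(p)+P$ satisfies*

$$|x(0)-\hat x(0)|+\|u-\hat u\|_1\le C|\xi|^{1/2}. \tag{5}$$

Estimate (5) is the quadratic growth familiar from Osmolovskii's theory. For $\xi=0$ it gives strict strong optimality. From now on $r_0$ is as in Theorem 3.1.

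### 3.2. The derivative of the value

**Theorem 3.2.** *Let Condition $\mathcal B$ hold and let the problem be normal. Then $V$ is Lipschitz near $0$, and $V(q)=W(q)+O(|q|^{3/2})$, where*

$$W(d)=\min_{z\in\mathcal K}\ \max_{\lambda\in M_1}\big\{\tfrac12\Omega(\lambda,z)-\lambda'd\big\}. \tag{6}$$

*Let $(x_\varepsilon,u_\varepsilon)$ be optimal for $q=\varepsilon d$. Every sequence $\varepsilon\downarrow0$ has a subsequence along which $(x_\varepsilon(0)-\hat x(0))/\sqrt\varepsilon\to\bar x_0$ and $(u_\varepsilon-\hat u)\,dt/\sqrt\varepsilon$ converges weakly to the measure with atoms $-\bar\tau_k[\hat u]^k$ at $\hat\tau_k$. Here $z=(\bar x_0,\bar\tau)$ attains the minimum in (6).*

The epigraph of $W$ is $\mathcal T$. Hence the Fréchet subdifferential of $V$ at $0$ is

$$\{-\lambda'\mid\lambda\in M_1,\ \Omega(\lambda,\cdot)\ge0\text{ on }\mathcal K\}.$$

In particular, $V$ has a differentiable minorant touching it at $0$ if and only if the second order necessary condition holds with a single multiplier.

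### 3.3. The term of order 3/2

Fix a direction $d$. Let $M(d)$ be the set of $\lambda\in M_1$ that maximize $-\lambda'd$. We use two assumptions:

(D1) $\max_{\lambda\in M(d)}\Omega(\lambda,z)>0$ for all $z\in\mathcal K\setminus\{0\}$;

(D2) some $\lambda\in M(d)$ has no multiple switching.

Under (D1), the minimum in (6) is attained at $z=0$. The vector $\hat c=(W(d),d)$ then belongs to $\Pi$ and is annihilated by $M(d)$. Define

$$R(d)=\Big\{\rho\in\mathbb R^s_+\ \Big|\ \hat c-\sum_k\rho_kb_k\in\Pi_0\Big\},\qquad \gamma_k(\lambda)=\frac{2\sqrt2}{3}\,\big|\ddot\varphi_k(\hat\tau_k-0)\,\ddot\varphi_k(\hat\tau_k+0)\big|^{1/2}.$$

The convex set $R(d)$ is nonempty by Proposition 4.2 below. Applying $\lambda^\circ$ shows that it is bounded. If $\rho\in R(d)$ and $\rho_k>0$, then $D^k=0$ on $M(d)$.

**Theorem 3.3.** *Assume Condition $\mathcal B$, normality, (D1) and (D2). Then, as $\varepsilon\downarrow0$,*

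$$V(\varepsilon d)=\varepsilon W(d)+\varepsilon^{3/2}W_{3/2}(d)+o(\varepsilon^{3/2}),$$

*where*

$$W_{3/2}(d)=\min_{z\in\mathcal K,\ \rho\in R(d)}\ \max_{\lambda\in M(d)}\Big\{\tfrac12\Omega(\lambda,z)+\sum_{k=1}^s\gamma_k(\lambda)\rho_k^{3/2}\Big\}. \tag{7}$$

*If $\hat c\in\Pi_0$, then $V(\varepsilon d)=\varepsilon W(d)+O(\varepsilon^2)$.*

The switching functions of the multipliers in $M(d)$ may have infinitely many zeros, or vanish on whole arcs.

### 3.4. The birth of singular arcs

**Theorem 3.4.** *Assume Condition $\mathcal B$, normality and (D1). Suppose that every $\lambda\in M_1$ has no multiple switching and satisfies $\gamma_k(\lambda)>0$ whenever $D^k(\lambda)=0$. Then $W_{3/2}(d)>0$ if and only if $\hat c\notin\Pi_0$. In this case the following statements hold.*

*(i) There is $c>0$ such that, for small $\varepsilon>0$, every optimal control for $q=\varepsilon d$ has the form $u^{k-}$, singular, $u^{k+}$ near some $\hat\tau_k$. The singular arc has length between $c\sqrt\varepsilon$ and $\sqrt\varepsilon/c$, and its values lie strictly between $u^{k-}$ and $u^{k+}$.*

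*(ii) If $M(d)=\{\lambda\}$, then the minimizing $\rho$ in (7) is unique. A singular arc appears at each $\hat\tau_k$ with $\rho_k>0$, and its length is*

$$(\lambda A_k^-+\lambda A_k^+)\Big(\frac{2\rho_k\,\varepsilon}{(\lambda A_k^-)(\lambda A_k^+)}\Big)^{1/2}+o(\sqrt\varepsilon).$$

The condition $\hat c\notin\Pi_0$ holds, for instance, if there are no inequality constraints, $M(d)=\{\lambda\}\ne M_1$, and $\lambda$ has property (a). Indeed, in that case $\Pi_0\cap\ker\lambda=L$, while $\hat c\in L$ would imply $M(d)=M_1$.

The next theorem bounds from below the loss incurred by an induced problem with additional switchings.

**Theorem 3.5.** *Assume Condition $\mathcal B$, normality and (D1). Let the control be scalar, let $M(d)$ be a singleton, and let $\ell\ge3$. Denote by $V_\ell$ the local value over bang–bang controls with at most $\ell$ switchings. Then*

$$\liminf_{\varepsilon\downarrow0}\frac{V_\ell(\varepsilon d)-\varepsilon W(d)}{\varepsilon^{3/2}}\ \ge\ \frac{\ell}{\sqrt{\ell^2-1}}\;W_{3/2}(d).$$

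### 3.5. The other exponents

Fix $\lambda\in M_1$ such that each $\varphi_k$ vanishes to finite order on both sides of $\hat\tau_k$. For indices with $D^k(\lambda)=0$ we define a number $m_k$ as follows. If both one-sided orders are at least $3$, put $m_k=\infty$. Otherwise the orders are $2$ and some $m\ge2$, and we put

$$m_k=m,\qquad \Gamma_k=\frac m{2m-1}\Big(\frac{m\,|\ddot\varphi_k|}{m-1}\Big)^{1-1/m}\Big(\frac{|\varphi_k^{(m)}|}{(m-1)!}\Big)^{1/m}.$$

Here $\ddot\varphi_k$ is taken at $\hat\tau_k$ on a side of order $2$, and $\varphi_k^{(m)}$ on the opposite side. For $m=2$ we have $\Gamma_k=\gamma_k(\lambda)$.

For $m=2,3,\dots,\infty$ put

$$\mathcal D_m=\big\{d\ \big|\ (-\lambda'd,d)\in\Pi_0+\operatorname{cone}\{b_k\mid D^k(\lambda)=0,\ m_k\ge m\}\big\}.$$

Only finitely many of these convex cones are distinct, so their boundaries form a null set. Also, $\mathcal D_2=\{d\mid\lambda\in M(d)\}$. We call $\lambda$ a *vertex* of $M_1$ if $\mathcal D_2$ has interior points.

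**Theorem 3.6.** *Assume Condition $\mathcal B$ and normality. Let $\lambda$ be a vertex as above, with no multiple switching and with $\Omega(\lambda,\cdot)>0$ on $\mathcal K\setminus\{0\}$. Let $d\in\mathcal D_2$ lie on the boundary of none of the cones $\mathcal D_j$, and let $m$ be the largest index with $d\in\mathcal D_m$. If $m=\infty$, then $V(\varepsilon d)=\varepsilon W(d)+O(\varepsilon^2)$. Otherwise*

$$V(\varepsilon d)=\varepsilon W(d)+\Gamma\varepsilon^{2-1/m}+o(\varepsilon^{2-1/m}),$$

*where*

$$\Gamma=\min\Big\{\sum_{m_k=m}\Gamma_k\rho_k^{2-1/m}\ \Big|\ \rho\in R(d),\ \rho_k=0\text{ if }m_k<m\Big\}>0 .$$

If $M_1$ is a segment whose two ends satisfy these assumptions, the theorem covers almost every direction.

### 3.6. An example

Minimize $\int_{-1}^1\big(x+\frac12(x-h(t))^2\big)\,dt$ subject to

$$\dot x=u,\qquad |u|\le1,\qquad x(\pm1)=1,\qquad \int_{-1}^1x\,dt\ge1+\varepsilon .$$

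Here $h=0$, or $h(t)=t-t^{m-1}$ with $m\ge3$. Time and the two integrals are treated as states. For $\varepsilon=0$ take $\hat x=|t|$.

Let $\alpha_0$ and $\alpha$ be the multipliers of the cost and of the inequality. Then $\sigma(0)=0$ and $\dot\sigma=\alpha-\alpha_0(1+|t|-h)$, so the minimum principle holds exactly when $0\le\alpha\le\alpha_0$. Thus the problem is normal and $M_1$ is a segment. Since $\mathcal K=\{0\}$ and $D^1=2(\alpha_0-\alpha)$, Condition $\mathcal B$ holds. The perturbation exposes the end $\alpha=1$.

For $h=0$ the solution is $x=\max\{|t|,\sqrt\varepsilon\}$, and $V=\varepsilon+\frac23\varepsilon^{3/2}$. Hence the exponent in Theorems 3.1 and 3.2 cannot be improved.

For $h=t-t^{m-1}$ the one-sided orders of $\sigma$ at $0$ are $2$ and $m$, and $\Pi_0\cap\ker\lambda=L$. Theorem 3.6 gives the exponent $2-1/m$. So all exponents of that theorem occur.

## 4. Expansion of the endpoint map

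Fix $\delta>0$ such that the intervals $[\hat\tau_k-3\delta,\hat\tau_k+3\delta]$ are disjoint and lie in $(0,T)$. Put $I_k=[\hat\tau_k-\delta,\hat\tau_k+\delta]$. Constants may depend on $\delta$.

### 4.1. Profiles

A *profile* is a 1-Lipschitz function $y\ge0$, supported in $[-2\delta,2\delta]$, which is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$. Profiles form a convex set. Writing $\rho(y)=\int y\,dt$, we have

$$y(t)^2\le\rho(y),\qquad |t|\,y(t)\le\rho(y),\qquad \|\dot y\|_1\le2\rho(y)^{1/2}. \tag{8}$$

We consider trajectories with initial state given by $\zeta$ and with controls

$$u(t)=u_\zeta(t)+\sum_k[\hat u]^k\dot y_k(t-\tau_k)+w(t), \tag{9}$$

where the $y_k$ are profiles. Near $\hat\tau_k$, the control $u-w$ takes values in the edge $[u^{k-},u^{k+}]$. Put

$$\eta=\|w\|_1+\sum_k\rho(y_k),\qquad \bar y(t)=\sum_ky_k(t-\tau_k).$$

**Proposition 4.1.** *For small $|\zeta|+\eta$,*

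$$\Phi(p)=E(\zeta)+\int Sw\,dt+\sum_k\int\big(g_ky_k+\tfrac12\kappa_ky_k^2\big)dt+O\Big(\eta^2+\eta|\zeta|+\int\bar y\,|w|\,dt\Big). \tag{10}$$

*Proof.* For $\vartheta\in[0,1]$ let $u_\vartheta=u_\zeta+\vartheta(u-w-u_\zeta)$. Let $\chi_\vartheta=(x_\vartheta,\Psi_\vartheta)$ consist of the corresponding state and adjoint matrix, with $\Psi_\vartheta(T)=\Phi_{x(T)}(p_\vartheta)$. The equation for $\chi$ is affine in the control. The direction $[\hat u]^k$ corresponds to the vector field $\mathbf Y_k(x,\Psi)=(Y_k(x),-\Psi Y_k'(x))$. Put

$$e=\chi_\vartheta-\chi_0-\vartheta\sum_ky_k(t-\tau_k)\mathbf Y_k(\chi_0).$$

Since $|\dot y_k|\le1$, differentiation gives $|\dot e|\le C(|e|+\bar y)$. The $x$-component of $e$ satisfies such an inequality by itself. We apply Gronwall's lemma forward to the $x$-component and then backward to the $\Psi$-component, and obtain $e=O(\eta)$.

The derivative of $\Psi Z_k(x)$ along $\mathbf Y_k$ is $\Psi[Y_k,Z_k](x)$. Also, $\chi_0$ is Lipschitz in $t$ and differs from the reference pair by $O(|\zeta|)$. Using (8), we get

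$$\big(\Psi_\vartheta Z_k(x_\vartheta)\big)(\tau_k+t)=g_k(t)+\vartheta\kappa_ky_k(t)+O(\eta+|\zeta|),\qquad|t|\le2\delta .$$

By (3) and integration by parts,

$$\frac d{d\vartheta}\Phi(p_\vartheta)=\sum_k\int\Psi_\vartheta Y_k(x_\vartheta)\,\dot y_k(t-\tau_k)\,dt=\sum_k\int\Psi_\vartheta Z_k(x_\vartheta)\,y_k(t-\tau_k)\,dt .$$

Integration in $\vartheta$ proves (10) for the control $u-w$. Adding $w$ changes $\Phi$ by $\int\Psi_1B(x_1)w\,dt+O(\|w\|_1^2)$. Finally, the estimate of $e$ gives $\Psi_1B(x_1)=S+O(\eta+|\zeta|+\bar y)$. ∎

### 4.2. Generators of the cone $\Pi$

Call a vertex $u'$ of $U$ *remote* at time $t$ if either $t\notin\bigcup I_k$ and $u'\ne\hat u(t)$, or $t\in I_k$ and $u'\ne u^{k\pm}$. Let $\mathcal N_0$ be the closure of the set of vectors $S(t)(u'-\hat u(t))$ with $t\notin\Theta$ and $u'$ remote. For $k=1,\dots,s$ put

$$\nu_k(t)=\frac1t\int_0^tg_k(t')\,dt',\qquad\nu_k(0)=b_k,\qquad\mathcal N_k=\nu_k([-2\delta,2\delta]).$$

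For $t\neq0$, the vector $|t|\nu_k(t)$ equals, modulo $L$, the needle vector at time $\hat\tau_k+t$ directed to the other end of the edge. Therefore

$$\Pi_0=L+P+\operatorname{cone}\big(\mathcal N_0\cup\{\nu_k(t)\mid 0<|t|\le2\delta,\ 1\le k\le s\}\big). \tag{11}$$

By (a) and (b), $\lambda^\circ$ is positive on the compact set $\mathcal N=\mathcal N_0\cup\dots\cup\mathcal N_s$. For a profile $y$, integration by parts gives

$$\int g_ky\,dt=\int\nu_k(t)\,|t\dot y(t)|\,dt\ \in\ \rho(y)\operatorname{co}\mathcal N_k. \tag{12}$$

**Proposition 4.2.** *For every $\mathcal J\subset\{1,\dots,s\}$ the cone*

$$\Pi^{\mathcal J}=L+P+\operatorname{cone}\Big(\mathcal N_0\cup\bigcup_{k\notin\mathcal J}\mathcal N_k\Big)$$

*is closed and contained in $\Pi_0+\operatorname{cone}\{b_k\mid k\notin\mathcal J\}$. Moreover, $\Pi=\Pi^\emptyset=\Pi_0+\operatorname{cone}\{b_1,\dots,b_s\}$. Every $c\in\Pi$ has a representation*

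$$c=E'\zeta_1+\pi+\sum_{j=1}^N\mu_j\nu^j,\qquad\pi\in P,\quad\nu^j\in\mathcal N,\quad\mu_j\ge0,\qquad|\zeta_1|+|\pi|+\sum\mu_j\le C|c|. \tag{13}$$

*Proof.* By Carathéodory's theorem, $N$ generators from $\mathcal N$ suffice for any element of $\Pi^{\mathcal J}$. Applying $\lambda^\circ$ bounds $\sum\mu_j$. Since $L+P$ is finitely generated, $\zeta_1$ and $\pi$ can then be chosen with the stated bound. Closedness follows by compactness. The remaining assertions follow from (11) and from $b_k=\lim_{t\to0}\nu_k(t)$. ∎

### 4.3. Decomposition and construction of controls

**Proposition 4.3.** *Every trajectory can be written in the form (9), with*

$$|\zeta|+\eta\le C\big(|x(0)-\hat x(0)|+\|u-\hat u\|_1\big).$$

*Here $\bar y=0$ outside $\bigcup I_k$, and $w(t)$ is a nonnegative combination of vectors $u'-\hat u(t)$ with $u'$ remote.*

*Proof.* Write $u(t)=\sum\omega_i(t)u^i$ with measurable convex weights on the vertices. Let $w$ be the sum of $\omega_i(u^i-\hat u)$ over the remote vertices. Then $u-w=\hat u$ outside $\bigcup I_k$, while on $I_k$ we have $u-w=u^{k-}+v(t)[\hat u]^k$ with $0\le v\le1$.

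Define $\tau_k$ by $\int_{I_k}v\,dt=\hat\tau_k+\delta-\tau_k$. Let $y_k(\cdot-\tau_k)$ be the primitive of $v-\mathbf 1_{\{t>\tau_k\}}$ that vanishes at both ends of $I_k$, extended by zero. Then $y_k$ is a profile. Since $\hat u(t)$ is a vertex, the weights of the other vertices are $O(|u(t)-\hat u(t)|)$. This gives the estimate. ∎

**Proposition 4.4.** *Let $|\zeta|=O(\sqrt\varepsilon)$, $\nu^j\in\mathcal N$ and $0\le\mu_j=O(\varepsilon)$, $j=1,\dots,N$. For small $\varepsilon$ there is a control (9), with this $\zeta$ and with values in $U$, such that $\eta=O(\varepsilon)$ and*

$$\int Sw\,dt+\sum_k\int g_ky_k\,dt=\sum_j\mu_j\nu^j+O(\varepsilon^{3/2}).$$

*Proof.* It suffices to treat a single term $\mu\nu$ with $\mu>0$, since we may average the controls constructed for the terms $N\mu_j\nu^j$.

Let $\nu=S(t_0)(u'-\hat u(t_0\pm0))\in\mathcal N_0$. Within distance $O(\sqrt\varepsilon)$ of $t_0$ there is an interval of length $\mu$ on which $u_\zeta=\hat u(t_0\pm0)$. Put $w=u'-u_\zeta$ on this interval and $w=0$ elsewhere. Since $S$ is Lipschitz, the error is $O(\varepsilon^{3/2})$.

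Let $\nu=\nu_k(t_0)$, say with $t_0\ge0$. At the cost of an error $O(\mu^{3/2})$ we may assume $t_0\ge\sqrt\mu$. Put $h=\mu/t_0\le\sqrt\mu$, and let $y_k(t)$ be the length of $[t,t+h]\cap[0,t_0]$. This is a profile with $\rho(y_k)=\mu$, and

$$\int g_ky_k\,dt=\int_0^h\!\!\int_0^{t_0}g_k(t-t')\,dt\,dt'=\mu\nu_k(t_0)+O(\mu h).\qquad∎$$

## 5. Proofs of the main results

### 5.1. Proof of Theorem 3.1

For the multiplier $\lambda^\circ$ we have

$$\frac d{dt}\,\psi(x-\hat x)=\sigma(u-\hat u)+O(|x-\hat x|).$$

Thus $\int\sigma(u-\hat u)\,dt=O(r_0)$, and by (a) the norm $\|u-\hat u\|_1$ is small when $r_0$ is small.

Let $\xi=\Phi(p)+\pi$ with $\pi\in P$. Propositions 4.1 and 4.3, together with (8) and (12), give

$$\xi=E(\zeta)+\pi+\nu+O(\eta^{3/2}+\eta|\zeta|),\qquad\nu\in\operatorname{cone}\mathcal N,\quad|\nu|\le C\eta,\quad\lambda^\circ\nu\ge\eta/C .$$

Put $\Delta=|\xi|+|\zeta|^2$. Applying $\lambda^\circ$, we find $\eta=O(\Delta)$, and hence $E'\zeta+\pi=O(\Delta)$. Hoffman's (1952) estimate $\operatorname{dist}(\zeta,\mathcal K)\le C\operatorname{dist}(E'\zeta,-P)$ provides $z\in\mathcal K$ with $\zeta-z=O(\Delta)$. Consequently

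$$\xi=\tfrac12E''[z,z]+c+O(\Delta^{3/2}),\qquad c=E'\zeta+\pi+\nu\in\Pi. \tag{14}$$

Condition (c) now gives $|z|^2\le C(|\xi|+\Delta^{3/2})$. Since $\Delta$ is small, $\Delta=O(|\xi|)$, and so

$$\eta=O(|\xi|),\qquad z=O(|\xi|^{1/2}),\qquad\zeta-z=O(|\xi|). \tag{15}$$

This proves the first distance estimate and, by (8), estimate (5). In view of (5), relations (14) and (15) remain valid for any smaller $\delta$, with the same $r_0$, once $\xi$ is small enough.

Conversely, let $\xi=\frac12E''[z,z]+c$ with $z\in\mathcal K$ and $c\in\Pi$, and put $\varepsilon=|\xi|$. By (c), $|z|^2+|c|=O(\varepsilon)$. Represent $c$ by (13), and apply Proposition 4.4 with $\zeta=z+\zeta_1$. Then (10) gives

$$\Phi(p)+(\pi-E'z)=\xi+O(\varepsilon^{3/2}),$$

where $\pi-E'z\in P$. ∎

### 5.2. Proof of Theorem 3.2

We use the stability theorem of Robinson (1976) in the following form. Let $G$ be a $C^1$ map from a neighborhood of a point $\hat\omega$ of a Banach space to a Euclidean space, with $G(\hat\omega)=0$. Let $\mathcal U\ni\hat\omega$ be closed and convex, and let $P'$ be a closed convex cone. Suppose that

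$$0\in\operatorname{int}\big(G'(\hat\omega)(\mathcal U-\hat\omega)+P'\big).$$

Then for $\omega\in\mathcal U$ near $\hat\omega$ and small $q$ there is $\omega'\in\mathcal U$ with $q\in G(\omega')+P'$ and $\|\omega'-\omega\|\le C\operatorname{dist}(q,G(\omega)+P')$.

We apply this to $\omega=(x(0),u)\in\mathbb R^n\times L^1$ and $G=(F,K)(p)$, with $\mathcal U$ given by $u(t)\in U$ and $P'=\mathbb R_+^{\dim F}\times\{0\}$. If the interior condition failed, a separating functional would be a nonzero multiplier with first component zero. Together with (5), the theorem shows that, for small $v,q,q'$,

$$(v,q)\in\mathcal A\quad\Longrightarrow\quad V(q')\le v+C|q'-q|. \tag{16}$$

In particular, $V(q)\le C|q|$. If $V(q)<0$, then (5) applies to an optimal trajectory with $\xi=(0,q)$. Hence $V(q)\to0$ as $q\to0$, and (16) shows that $V$ is Lipschitz near $0$.

By (c), the minimum in (6) is attained. The function $W$ is Lipschitz, and the dual description of $\Pi$ shows that its epigraph is $\mathcal T$. Theorem 3.1 and (16) yield

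$$W(q)-C(|V(q)|+|q|)^{3/2}\le V(q)\le W(q)+C|q|^{3/2},$$

which proves the expansion.

For optimal trajectories, take $\xi=(V(\varepsilon d),\varepsilon d)$ in (14) and divide by $\varepsilon$. Every limit point $\bar z$ of $\zeta/\sqrt\varepsilon$ belongs to $\mathcal K$ and satisfies $(W(d),d)-\frac12E''[\bar z,\bar z]\in\Pi$. So it is a minimizer in (6). By (8) and (15), $w/\sqrt\varepsilon$ and $y_k/\sqrt\varepsilon$ tend to zero in $L^1$, while $\dot y_k/\sqrt\varepsilon$ is bounded in $L^1$. Hence only $u_\zeta-\hat u$ contributes to the weak limit. ∎

### 5.3. Estimates along a direction

Put

$$Q_k(\lambda,y)=\int\big(\lambda g_k\,y+\tfrac12\lambda\kappa_k\,y^2\big)dt .$$

Assume (D1). Consider a sequence $\varepsilon\downarrow0$ and trajectories with $\|x_\varepsilon-\hat x\|_\infty\le r_0$ such that

$$(v_\varepsilon,\varepsilon d)\in\Phi(p_\varepsilon)+P,\qquad v_\varepsilon=\varepsilon W(d)+O(\varepsilon^{3/2}).$$

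Decompose them as in Section 5.1. Applying the elements of $M(d)$ to (14) and using (D1), we obtain

$$z=O(\varepsilon^{3/4}),\qquad\zeta-z=O(\varepsilon),\qquad\eta=O(\varepsilon). \tag{17}$$

**Proposition 5.1.** *(i) Let $\lambda\in M(d)$ have no multiple switching, and let $\delta$ be sufficiently small. Then, for small $\varepsilon$, all $Q_k(\lambda,y_k)$ are nonnegative and*

$$v_\varepsilon-\varepsilon W(d)\ge\tfrac12\Omega(\lambda,z)+\sum_kQ_k(\lambda,y_k)-C(|z|^3+\varepsilon|z|+\varepsilon^2). \tag{18}$$

*(ii) Suppose that $\rho(y_k)/\varepsilon\to\rho_k$ and $\int|t|y_k\,dt=o(\varepsilon)$ for all $k$ in a set $\mathcal J$. Then $(\rho_k)_{k\in\mathcal J}$ extends to an element of $R(d)$.*

*Proof.* (i) If $D^k(\lambda)=0$, both terms of $Q_k$ have nonnegative integrals, by (12) and (4). If $D^k(\lambda)>0$, then $\lambda g_k$ has a positive lower bound on $[-2\delta,2\delta]$, while $y_k=O(\sqrt\varepsilon)$. So $Q_k\ge0$ in both cases.

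Next, $\sigma w\ge0$ everywhere. Since $\lambda$ has no multiple switching, $\sigma w\ge|w|/C$ on $\bigcup I_k$. Thus $\int\sigma w\,dt$ absorbs the error $\int\bar y|w|\,dt$ in (10). Applying $\lambda$ to (10) gives (18).

(ii) For $k\in\mathcal J$ we have $\int g_ky_k\,dt=\varepsilon\rho_kb_k+o(\varepsilon)$. Divide (10) by $\varepsilon$, and use (12), (17) and the closedness of $\Pi^{\mathcal J}$. This gives $\hat c-\sum_{k\in\mathcal J}\rho_kb_k\in\Pi^{\mathcal J}$, and Proposition 4.2 completes the proof. ∎

We shall also use two elementary computations. First, let $\alpha_\pm>0$, and put $l(t)=\alpha_\pm|t|$ for $\pm t\ge0$. For $y\ge0$ and $r\ge0$, completing the square gives

$$\int\big(ly+\tfrac12(\alpha_-+\alpha_+)y^2\big)dt\ \ge\ r\rho(y)-\int\frac{(r-l)_+^2}{2(\alpha_-+\alpha_+)}\,dt\ =\ r\rho(y)-\frac{r^3}{6\alpha_-\alpha_+}. \tag{19}$$

The maximum of the right-hand side over $r$ is $\frac{2\sqrt2}3(\alpha_-\alpha_+)^{1/2}\rho(y)^{3/2}$.

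Second, let $a^\pm>0$ and $\rho=a^-a^+/2$. The *tent* with parameters $a^\pm$ is the profile supported on $[-a^-\sqrt\varepsilon,\,a^+\sqrt\varepsilon]$, affine on each side of $0$, with height $\sqrt\varepsilon\,a^-a^+/(a^-+a^+)$. In (9) it replaces the switching by an arc with a constant intermediate control. Direct integration gives

$$\int\big(g_ky+\tfrac12\kappa_ky^2\big)dt=\varepsilon\rho\,b_k+\varepsilon^{3/2}\,\frac\rho3\,(a^-A_k^-+a^+A_k^+)+O(\varepsilon^2). \tag{20}$$

### 5.4. Proof of Theorem 3.3

Let $M^\circ$ be the relative interior of $M(d)$. A linear function that is nonnegative on $M(d)$ is either positive on $M^\circ$ or zero on $M(d)$. So, by (D2), no element of $M^\circ$ has a multiple switching.

Let $\mathcal J$ consist of those $k$ for which $D^k=0$ on $M(d)$ and both numbers $\lambda A_k^\pm$ are positive on $M^\circ$. For $k\notin\mathcal J$, the term $\gamma_k(\lambda)\rho_k^{3/2}$ vanishes on $M(d)\times R(d)$, by (4).

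**Attainment of the minimum.** Fix $\lambda\in M^\circ$. Take $\delta$ so small that $\lambda\nu_k(t)>0$ for $k\in\mathcal J$ and $0<|t|\le2\delta$. These generators cannot occur in an element of $\Pi_0\cap\ker\lambda$. Hence the projection of $R(d)$ onto the coordinates in $\mathcal J$ consists of the nonnegative solutions of $\hat c-\sum_{k\in\mathcal J}\rho_kb_k\in\Pi^{\mathcal J}$. It is therefore compact. By (D1), the minimum in (7) is attained.

**Lower estimate.** Let $\theta>0$ be small, and let $\Lambda\subset M^\circ$ be a finite $\theta$-net of $M(d)$. Choose $\delta$ so that, for all $\lambda\in\Lambda$, Proposition 5.1(i) applies and

$$\lambda g_k(t)\ge(1-\theta)\lambda A_k^\pm|t|\qquad(k\in\mathcal J,\ 0\le\pm t\le2\delta).$$

Take optimal trajectories along any sequence $\varepsilon\downarrow0$. By (17) and (18), $Q_k=O(\varepsilon^{3/2})$, so $\int|t|y_k\,dt=o(\varepsilon)$ for $k\in\mathcal J$. Along a subsequence, $z/\varepsilon^{3/4}\to\bar z\in\mathcal K$ and $\rho(y_k)/\varepsilon\to\rho_k$ for $k\in\mathcal J$, where $\rho\in R(d)$ by Proposition 5.1(ii). From (18) and (19),

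$$\liminf\frac{V(\varepsilon d)-\varepsilon W(d)}{\varepsilon^{3/2}}\ge\max_{\lambda\in\Lambda}\Big\{\tfrac12\Omega(\lambda,\bar z)+(1-\theta)\sum_k\gamma_k(\lambda)\rho_k^{3/2}\Big\}.$$

As $\theta\to0$, the right-hand side differs from the maximum in (7), taken at $(\bar z,\rho)$, by at most $o(1)(1+|\bar z|^2)$. That maximum is at least $W_{3/2}(d)$, and by (D1) it is also at least $|\bar z|^2/C$. Letting $\theta\to0$ proves the lower estimate.

Maximizing (18) over $\Lambda$ also gives $V(\varepsilon d)\ge\varepsilon W(d)-C\varepsilon^2$.

**Upper estimate.** Let $z\in\mathcal K$ and $\rho\in R(d)$. Write

$$\hat c=E'\zeta_1+\pi+\sum_j\mu_jS(t_j)\big(u^j-\hat u(t_j\pm0)\big)+\sum_k\rho_kb_k \tag{21}$$

with $\pi\in P$ and finitely many $\mu_j>0$, $u^j\in U$. Each term is annihilated by $M(d)$. By (D2), a needle term with $t_j\in\Theta$ belongs to $L$. So we may assume $t_j\notin\Theta$, and we choose $\delta$ with $\operatorname{dist}(t_j,\Theta)>3\delta$ for all $j$.

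Let $w^0$ consist of needles with control values $u^j$ and lengths $\varepsilon\mu_j$, placed side by side at the points $t_j$. They realize $\varepsilon$ times the needle terms of (21), up to $O(\varepsilon^2)$. If $\rho=0$, we take $\zeta=\varepsilon\zeta_1$ and obtain $\Phi(p)+\varepsilon\pi=\varepsilon\hat c+O(\varepsilon^2)$. Together with (16) and the lower estimate, this proves the last assertion of the theorem.

In general, choose tents $y_k^0$ with $a_k^-a_k^+=2\rho_k$ when $\rho_k>0$, and put $y_k^0=0$ otherwise. Define

$$\xi_1=\tfrac12E''[z,z]+\sum_{\rho_k>0}\frac{\rho_k}3\,(a_k^-A_k^-+a_k^+A_k^+).$$

This is the coefficient of $\varepsilon^{3/2}$ produced by the tents and by the shift $\varepsilon^{3/4}z$. We must compensate its constraint components.

Fix $\theta\in(0,1)$ and let $e_0=(1,0,\dots,0)$. The vector

$$c_\varepsilon=\hat c-\frac{\sqrt\varepsilon}\theta\,\xi_1+\beta_\varepsilon e_0,\qquad\beta_\varepsilon=\max_{\lambda\in M_1}\Big(\frac{\sqrt\varepsilon}\theta\,\lambda\xi_1-\lambda\hat c\Big),$$

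belongs to $\Pi$. The function $\lambda\hat c$ is nonnegative on the compact set $M_1$ and vanishes exactly on $M(d)$. Therefore

$$\theta\beta_\varepsilon=\sqrt\varepsilon\,\max_{\lambda\in M(d)}\lambda\xi_1+o(\sqrt\varepsilon).$$

Represent $c_\varepsilon$ by (13), with first terms $E'\zeta_\varepsilon+\pi_\varepsilon$, and put

$$\zeta=\varepsilon^{3/4}z+\varepsilon\big((1-\theta)\zeta_1+\theta\zeta_\varepsilon\big).$$

With this $\zeta$, Proposition 4.4 realizes the remaining terms of $\varepsilon c_\varepsilon$ by some $y_k^1,w^1$. The control (9) with

$$y_k=(1-\theta)y_k^0+\theta y_k^1,\qquad w=(1-\theta)w^0+\theta w^1$$

is a convex combination of two controls with values in $U$. Since $\bar y=0$ on the support of $w^0$, we have

$$\int\bar y|w|\,dt=O(\theta\varepsilon^{3/2}),\qquad\int y_k^2\,dt=\int(y_k^0)^2dt+O(\theta\varepsilon^{3/2}).$$

These constants do not depend on $\theta$, provided $\varepsilon$ is small in terms of $\theta$. Add to $\Phi(p)$ the element $\varepsilon((1-\theta)\pi+\theta\pi_\varepsilon)-\varepsilon^{3/4}E'z$ of $P$. By (10) and (20), we obtain a point of $\mathcal A$ equal, up to $O(\theta\varepsilon^{3/2})+o(\varepsilon^{3/2})$, to

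$$(1-\theta)\varepsilon\hat c+\theta\varepsilon c_\varepsilon+\varepsilon^{3/2}\xi_1=\varepsilon\hat c+\varepsilon\theta\beta_\varepsilon e_0 .$$

Using (16) and letting $\theta\to0$, we find

$$\limsup\frac{V(\varepsilon d)-\varepsilon W(d)}{\varepsilon^{3/2}}\le\max_{\lambda\in M(d)}\lambda\xi_1 .$$

After the substitution $a_k^+=2\rho_k/a_k^-$, the function $\lambda\xi_1$ is affine in $\lambda$ and, by (4), convex in the variables $a_k^->0$. Since $M(d)$ is compact and convex, the minimax theorem allows us to take the infimum over these variables first. That infimum equals $\frac12\Omega(\lambda,z)+\sum\gamma_k(\lambda)\rho_k^{3/2}$. This proves (7). ∎

### 5.5. Proof of Theorem 3.4

If $\hat c\in\Pi_0$, then $W_{3/2}(d)=0$ by Theorem 3.3. Let $\hat c\notin\Pi_0$, and let $(z,\rho)$ be a minimizer in (7). Some $\rho_k$ is positive, and for this $k$ we have $\gamma_k>0$ on $M(d)$. Choosing $\lambda\in M(d)$ with $\Omega(\lambda,z)\ge0$ shows that $W_{3/2}(d)>0$.

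It suffices to prove (i) and (ii) along a subsequence of an arbitrary sequence of optimal trajectories with $\varepsilon\downarrow0$. By (5), the constraint $\|x-\hat x\|_\infty\le r_0$ is inactive, so these trajectories satisfy the minimum principle. After normalization and passage to a subsequence, their multipliers converge to some $\lambda^*\in M_1$. Since $\lambda^*$ has no multiple switching, for small $\delta$ and $\varepsilon$ the control on $I_k$ has the form $u^{k-}+v(t)[\hat u]^k$.

Put $\varphi=\psi_\varepsilon Y_k(x_\varepsilon)$. Then $v=0$ where $\varphi>0$, and $v=1$ where $\varphi<0$. If $D^k(\lambda^*)>0$, then $\varphi$ is strictly decreasing on $I_k$, by (3). In this case there is one switching, and $y_k=0$.

If $D^k(\lambda^*)=0$, differentiation of (3) gives

$$\ddot\varphi=(1-v)\alpha_-(t)-v\,\alpha_+(t),\qquad \alpha_\pm=\pm\psi_\varepsilon[f_k^\pm,Z_k](x_\varepsilon).$$

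The functions $\alpha_\pm$ tend to $\lambda^*A_k^\pm>0$ as $\varepsilon\to0$ and $t\to\hat\tau_k$. Thus $|\varphi|$ is strictly convex on every subinterval of $I_k$ where it is positive. Hence the zero set of $\varphi$ in $I_k$ is connected, and on its interior $v=\alpha_-/(\alpha_-+\alpha_+)$. By (5), this set shrinks to $\hat\tau_k$ and has length $O(\sqrt\varepsilon)$, with $v=0$ before it and $v=1$ after it.

Along a further subsequence, each rescaled profile $y_k(\sqrt\varepsilon\,t)/\sqrt\varepsilon$ therefore converges, with bounded support, to zero or to a rescaled tent. In the latter case the singular arc has length $(a_k^-+a_k^+)\sqrt\varepsilon+o(\sqrt\varepsilon)$. By Proposition 5.1(ii), the limits $\rho_k$ of $\rho(y_k)/\varepsilon$ form an element of $R(d)$. It is nonzero because $\hat c\notin\Pi_0$. This proves (i).

If $M(d)=\{\lambda\}$, then $W_{3/2}(d)$ is the minimum over $R(d)$ of $\sum\gamma_k(\lambda)\rho_k^{3/2}$, which is strictly convex there. By (18) and (20),

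$$W_{3/2}(d)\ \ge\ \sum_{\rho_k>0}\frac{\rho_k}3\,(a_k^-\lambda A_k^-+a_k^+\lambda A_k^+)\ \ge\ \sum_k\gamma_k(\lambda)\rho_k^{3/2}.$$

So $\rho$ is the unique minimizer, and $a_k^-\lambda A_k^-=a_k^+\lambda A_k^+$ whenever $\rho_k>0$. Together with $a_k^-a_k^+=2\rho_k$, this gives (ii). ∎

### 5.6. Proof of Theorem 3.5

We sharpen (19) for the profiles of controls that are close to $\hat u$ in $L^1$ and have at most $\ell$ switchings. The map

$$(t,h)\mapsto(X_-,X_+),\qquad X_\pm=\alpha_\pm\big(h+\max\{\pm t,0\}\big),$$

multiplies areas by $\alpha_-\alpha_+$. It takes the region $0<h<y(t)$ to a region $G$ bounded by the two axes and by a decreasing staircase with $j$ steps, where $2j+1\le\ell$. The left-hand side of (19) minus $r\rho(y)$ equals

$$\frac1{\alpha_-\alpha_+}\iint_G(X_-+X_+-r)\,dX_-\,dX_+ .$$

The double integral has a minimum among such regions, because intersecting $G$ with $[0,r]^2$ does not increase it. At a nonempty minimizer each edge of the staircase can be moved in both directions. So the mean of $X_-+X_+$ on each edge is $r$.

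It follows that $|X_-+X_+-r|$ at an end of an edge equals half its length. Hence all edges have the same length $h_0$, and $r=(j+\frac12)h_0$. The double integral then equals

$$h_0^3\sum_{i=1}^j i\,\big(i-j-\tfrac12\big)=-\frac{r^3}6\big(1-(2j+1)^{-2}\big).$$

Thus (19) holds with $r^3$ replaced by $(1-\ell^{-2})r^3$. Its maximum over $r$ is multiplied by $\ell/\sqrt{\ell^2-1}$.

If the lower limit in the theorem is finite, Section 5.3 applies to almost optimal controls with at most $\ell$ switchings. Repeating the lower estimate of Section 5.4 with the sharpened inequality proves the assertion. ∎

### 5.7. Proof of Theorem 3.6

Since $d$ is interior to $\mathcal D_2$, we have $M(d)=\{\lambda\}$. So (D1) and (D2) hold.

**The cost of one switching.** Let $m_k$ be finite. Then $\lambda\kappa_k>0$. For small $\delta$, the function $\lambda g_k$ is positive for $t\neq0$ and increases with $|t|$ on each side of $0$.

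Among functions $y\ge0$ on $[-2\delta,2\delta]$ with small integral $\rho$, the convex functional $Q_k(\lambda,\cdot)$ is minimized by

$$y=(r-\lambda g_k)_+/(\lambda\kappa_k),$$

where $r$ is fixed by the integral. Write $j=m_k$, $\alpha=|\varphi_k^{(j)}|/(j-1)!$ and $\beta=|\ddot\varphi_k|$, with the sides chosen as in Section 3.5. Integration gives

$$\rho=(1+o(1))\,\frac{j-1}{j\beta}\;r\Big(\frac r\alpha\Big)^{1/(j-1)}.$$

For $j=2$, both sides of $0$ contribute to this formula and $\lambda\kappa_k=\alpha+\beta$. For $j\ge3$, we have $\lambda\kappa_k=\beta$, and the side of order $2$ contributes only $O(r^2)$.

The derivative of the minimum with respect to $\rho$ is $r$. Therefore

$$\min Q_k=(\Gamma_k+o(1))\,\rho^{2-1/m_k}. \tag{22}$$

The minimizer has shrinking support and Lipschitz constant at most $1+o(1)$. After division by a factor $1+o(1)$ it is a profile with the same asymptotics.

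If $m_k=\infty$, then $\lambda\kappa_k=0$ and $\lambda g_k=O(t^2)$. The profile $(\sqrt\rho-|t|)_+$ then has $Q_k=O(\rho^2)$.

**Upper estimate.** Take $\rho\in R(d)$ with $\rho_k=0$ for $m_k<m$. Choose a simplex in $\mathcal D_m$, with vertices $d^i$, that contains $d$ in its interior. Each vector $(-\lambda'd^i,d^i)$ has a representation (21) with $t_j\notin\Theta$ and with $\rho_k^i=0$ for $m_k<m$. All its terms are annihilated by $\lambda$. Contracting the simplex towards $d$, and the representations towards one of $\hat c$, we make all $\rho^i$ as close to $\rho$ as we wish.

Let $y_k^i$ be the profiles just constructed for the integrals $\varepsilon\rho_k^i$. For convex weights $\omega_i$, combine the representations with these weights. Use the resulting shift and needles, multiplied by $\varepsilon$, and the profiles $y_k=\sum_i\omega_iy_k^i$. Add to $\Phi(p)$ the resulting element $\varepsilon\pi$ of $P$. By (10), we obtain a point of $\mathcal A$ that depends continuously on the weights and equals, uniformly,

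$$\varepsilon\sum_i\omega_i(-\lambda'd^i,d^i)+o(\varepsilon).$$

By Brouwer's theorem, for small $\varepsilon$ there are weights for which this point has exactly the form $(v,\varepsilon d)$.

Now apply $\lambda$ to (10). The needles and the profiles have disjoint supports, and $\int\sigma w\,dt=O(\varepsilon^2)$. By the convexity of $Q_k$ when $D^k(\lambda)=0$,

$$V(\varepsilon d)-\varepsilon W(d)\ \le\ \sum_k\max_iQ_k(\lambda,y_k^i)+O(\varepsilon^2).$$

For $m=\infty$ the right-hand side is $O(\varepsilon^2)$. For finite $m$, (22) gives the required upper estimate, with $\Gamma$ defined as an infimum.

**Lower estimate.** For optimal trajectories, (18) and the positivity of $\Omega(\lambda,\cdot)$ give

$$V(\varepsilon d)-\varepsilon W(d)\ \ge\ \sum_kQ_k(\lambda,y_k)-C\varepsilon^2,\qquad Q_k\ge0 .$$

This settles the case $m=\infty$.

Let $m$ be finite, and let $\mathcal J$ be the set of indices with $D^k(\lambda)=0$ and $m_k<\infty$. For $k\in\mathcal J$ we have $\int\lambda g_k\,y_k\,dt=o(\varepsilon)$, and hence $\int|t|y_k\,dt=o(\varepsilon)$. By Proposition 5.1(ii), every limit point of $(\rho(y_k)/\varepsilon)_{k\in\mathcal J}$ extends to some $\rho\in R(d)$.

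Formula (22) and the upper estimate force $\rho_k=0$ when $m_k<m$. Along the corresponding subsequence,

$$\liminf\frac{V(\varepsilon d)-\varepsilon W(d)}{\varepsilon^{2-1/m}}\ \ge\ \sum_{m_k=m}\Gamma_k\rho_k^{2-1/m}.$$

This proves the expansion and shows that the infimum $\Gamma$ is attained. If $\Gamma$ were zero, $d$ would belong to $\mathcal D_{m+1}$, contrary to the choice of $m$. ∎
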